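# On Mixtures of Projected Bellman Errors in Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is gained when a gradient-based temporal-difference (TD) method minimizes a weighted sum of projected Bellman errors, one for each $\lambda$ in a finite set $\Lambda$. The setting is off-policy evaluation in finite discounted Markov decision processes with linear function approximation, where the solution for a single $\lambda$ can be arbitrarily worse than the best approximation. Let $\gamma$ be the discount factor, and let $\chi$ bound the mismatch between the state distributions of the two policies. We prove three results.

(i) Whatever the positive weights, the sum has a finite worst-case approximation factor if and only if
$$\prod_{\lambda\in\Lambda}\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}<\frac{2\sqrt\chi}{1+\chi}.$$

(ii) Write this condition as $\chi<\chi^*$. The best factor obtainable by any method from the mean TD updates for $\lambda\in\Lambda$ is exactly $(\chi^*+\chi)/(\chi^*-\chi)$. It is attained by an explicit signed combination of eligibility traces that does not depend on $\chi$.

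(iii) If every $\lambda$ must stay below a fixed $\bar\lambda<1$, the best sum has a factor of exact order $\chi^{1/(2\omega)}$, where $\omega$ is a harmonic measure determined by $\gamma$ and $\bar\lambda$. A plain sum of $O(\log\chi)$ errors attains this order.

## 1 Introduction

Gradient-based TD algorithms evaluate a target policy from data generated by a behavior policy, by minimizing a projected Bellman error $J_\lambda$ [1, 2]. Yu [3] proved their convergence for a wide range of $\lambda$-parameters and stepsizes, and later work removed the need for constraint sets [4, 5]. These results do not say how good the limit is. Off-policy, $J_\lambda$ can be flat or nearly flat in some direction, and its minimizer can then be arbitrarily poor [6].

In [3, Section 2.1.1], Yu notes this concern. She also observes in passing that the errors of several Bellman operators can be added, with essentially no change in the convergence analysis. This paper asks what such a mixed objective is good for. Can a sum of unreliable objectives be reliable, and if so, exactly when?

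We answer the question for constant $\lambda$'s, over all problems with distribution mismatch at most $\chi$:

- **An exact threshold** (Theorem 4.1). A mixture over $\Lambda$ has a finite approximation factor exactly when $\chi$ is below an explicit number $\chi^*(\Lambda)$. The contributions of the individual $\lambda$'s multiply. For $\gamma=0.9$, the threshold is about 13 for $\lambda=0.8$ and 34 for $\lambda=0.9$. It is 137 for the two together, and 355 after $\lambda=0.7$ is added.
- **The optimal use of the same information** (Theorem 4.2). We find the minimax approximation factor, with its exact constant, and a TD method that attains it.
- **The price of keeping $\lambda$ small** (Theorem 5.1). Small $\lambda$ is the usual way to control the size of the traces. Mixtures confined to $[0,\bar\lambda]$ can handle every mismatch, at a polynomial cost whose exponent we determine.

To our knowledge, earlier error analyses treat one projected equation at a time. They include the on-policy contraction bounds [7, 8], problem-dependent bounds [9, 10], and lower bounds for on-policy sampling [11]. The closest works concern one-step off-policy data. Perdomo et al. [12] show that a broad class of linear estimators fails when the TD(0) matrix is singular. Amortila, Jiang and Szepesvári [13] find the optimal factor up to constants, in terms that involve the smallest singular value of that matrix. Known remedies lengthen the lookahead until the projected operator contracts [14], or reweight the states [15, 16]. A mixture uses the original state weights, and none of its projected operators needs to contract. Its traces are bounded whenever those of its individual terms are.

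Several ingredients are classical. Traces act as instrumental variables [17], so a mixed objective is an overidentified moment criterion in the sense of [18]. Rescaling a TD equation before estimating its modulus goes back to [8], and signed combinations of multistep returns are studied in [19]. Our change of norm is the argument behind Wielandt's inequality [20, Section 7.4]. Section 4 uses a reproducing kernel of a model space [21]. Section 5 uses Chebyshev–Blaschke products [22], and its exponent is of the kind that governs analytic continuation [23]. The main new step is a construction of finite Markov chains on which the resulting bounds are sharp for all $\lambda\in\Lambda$ at once.

Section 2 sets up the problem. Section 3 derives upper bounds, and Section 4 matches them. Section 5 treats $\lambda$-parameters bounded away from 1, and Section 6 discusses limitations. Each of Sections 3–5 begins with a list of its results.

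## 2 Preliminaries

### 2.1 Problem Setup

We use the framework of [3]. A *problem* has a finite state space, a target transition matrix $P$, and an irreducible behavior transition matrix $P^o$ such that $P_{ss'}=0$ whenever $P^o_{ss'}=0$. It also has a diagonal matrix $\Gamma$ of discount factors, a reward vector $r_\pi$, and a nonzero feature matrix $\Phi$. The value function is $v_\pi=(I-P\Gamma)^{-1}r_\pi$.

For a positive vector $\nu$, write $\langle u,v\rangle_\nu=\sum_s\nu_su(s)v(s)$, with norm $\|\cdot\|_\nu$. Let $\xi$ be the invariant distribution of $P^o$. Let $\mathcal L$ be the column space of $\Phi$, and let $\Pi$ be the $\xi$-orthogonal projection onto $\mathcal L$.

Fix $\gamma\in(0,1)$ throughout. For $\chi\ge1$, let $\mathcal M(\chi)$ be the class of problems satisfying the following condition.

**Condition 2.1 (Mismatch at most $\chi$).** *There is a vector $\nu$ with $\xi\le\nu\le\chi\xi$ such that $\|P\Gamma v\|_\nu\le\gamma\|v\|_\nu$ for all $v$.*

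By Jensen's inequality, the condition covers two familiar cases:

- Let $\Gamma=\gamma I$, and let $P$ have a positive invariant distribution $d$. Taking $\nu$ proportional to $d$ gives $\chi=\max_s(d_s/\xi_s)/\min_s(d_s/\xi_s)$. On-policy problems have $\chi=1$.
- Let $\Gamma=\gamma^2I$, and let the discounted occupancy $d^\top=(1-\gamma^2)\xi^\top(I-\gamma^2P)^{-1}$ satisfy the concentrability bound $d\le c\,\xi$. The emphatic weights $\nu=d/(1-\gamma^2)$ give $\chi=c/(1-\gamma^2)$; cf. [16].

All our lower bounds use problems of the first kind.

#### 2.1.1 The objective function

For a constant $\lambda\in[0,1)$, the generalized Bellman operator of [3, Section 2.1.3] satisfies
$$T^{(\lambda)}v-v=H_\lambda(v_\pi-v),\qquad H_\lambda=(I-\lambda P\Gamma)^{-1}(I-P\Gamma).$$
The projected Bellman error is $J_\lambda(\theta)=\frac12\|\Pi H_\lambda(v_\pi-\Phi\theta)\|_\xi^2$.

A *mixture* $\mu$ assigns positive weights $\mu_1,\dots,\mu_m$, summing to 1, to a set $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ of distinct points of $[0,1)$. Its objective function is
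$$J_\mu(\theta)=\sum_i\mu_iJ_{\lambda_i}(\theta)=\tfrac12|v_\pi-\Phi\theta|_\mu^2,\qquad\text{where}\quad |v|_\mu^2:=\sum_i\mu_i\|\Pi H_{\lambda_i}v\|_\xi^2 .$$

#### 2.1.2 Worst-case performance measures

The *approximation factor* $F(\mu,\chi)$ is the least $F$ such that
$$\|v_\pi-\Phi\theta\|_\xi\le F\,\|v_\pi-\Pi v_\pi\|_\xi\tag{2.1}$$
for every problem in $\mathcal M(\chi)$ and every minimizer $\theta$ of $J_\mu$. It is $\infty$ if no finite number works.

We measure flatness by $\sigma(\mu,\chi)$, the infimum of $|v|_\mu/\|v\|_\xi$ over problems in $\mathcal M(\chi)$ and nonzero $v\in\mathcal L$. Thus $\sigma^2$ is the worst-case strong convexity modulus of $J_\mu$, viewed as a function of $\Phi\theta$.

To compare mixtures with other uses of the same traces, define
$$C=\Phi^\top\Xi\Phi,\qquad A_\lambda=\Phi^\top\Xi H_\lambda\Phi,\qquad b_\lambda=\Phi^\top\Xi H_\lambda v_\pi,\qquad \Xi=\operatorname{diag}(\xi).$$
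A *$\Lambda$-estimator* is any map from $(C,(A_\lambda,b_\lambda)_{\lambda\in\Lambda})$ to a parameter $\theta$. It may depend on $\gamma$ and $\chi$. By [3, Proposition 2.1], these data determine the mean ODEs of the TD and gradient-based TD algorithms with $\lambda\in\Lambda$, including their constrained, regularized and mirror-descent versions.

Let $F^*(\Lambda,\chi)$ be the infimum of those $F$ for which some $\Lambda$-estimator satisfies (2.1) on $\mathcal M(\chi)$. With $C^\dagger$ the pseudoinverse, $J_\lambda(\theta)=\frac12(b_\lambda-A_\lambda\theta)^\top C^\dagger(b_\lambda-A_\lambda\theta)$. So the least-norm minimizer of $J_\mu$ is a $\Lambda$-estimator, and
$$F^*(\Lambda,\chi)\le F(\mu,\chi).\tag{2.2}$$

### 2.2 A Blaschke Product Associated with the $\lambda$-Parameters

Put $Q=P\Gamma/\gamma$ and
$$h_a(z)=\frac{1-\gamma z}{1-az}=1-(\gamma-a)\sum_{k\ge1}a^{k-1}z^k,\tag{2.3}$$
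so that $H_\lambda=h_{\gamma\lambda}(Q)$. With $a_i=\gamma\lambda_i$, define
$$B(z)=\prod_{i=1}^m\frac{z-a_i}{1-a_iz}.$$
Then $B(1/z)=1/B(z)$. Also $|B|=1$ on the unit circle and $|B|<1$ inside it. Set
$$\kappa=B(\gamma)=\prod_{i=1}^m\frac{\gamma(1-\lambda_i)}{1-\gamma^2\lambda_i},\qquad\tau=\sqrt{1-\kappa^2},\qquad\chi^*=\chi^*(\Lambda)=\frac{1+\tau}{1-\tau}.\tag{2.4}$$
We have $0<\kappa\le\gamma$ and $\kappa=2\sqrt{\chi^*}/(1+\chi^*)$. Hence the inequality in the abstract is equivalent to $\chi<\chi^*$.

**Lemma 2.1.** *Let*
$$c_i=\frac{\kappa}{(\gamma-a_i)B'(a_i)},\qquad H=\sum_ic_iH_{\lambda_i}.\tag{2.5}$$
*Under Condition 2.1, $H=I-\kappa B(Q)$, and $\|v-Hv\|_\nu\le\kappa\|v\|_\nu$ for all $v$.*

*Proof.* Consider the rational function $(1-\kappa/B(x))/(x-\gamma)$. Its singularity at $\gamma$ is removable, and it vanishes at infinity. Its only poles are simple ones at the points $a_i$, with residues $c_i$. It therefore equals $\sum_ic_i/(x-a_i)$. Multiplying by $x-\gamma$ and setting $x=1/z$ gives $1-\kappa B(z)=\sum_ic_ih_{a_i}(z)$, which proves the first claim.

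For $a\in(-1,1)$ and any vector $y$,
$$\|(Q-aI)y\|_\nu^2-\|(I-aQ)y\|_\nu^2=(1-a^2)\big(\|Qy\|_\nu^2-\|y\|_\nu^2\big)\le0 .$$
So each factor $(Q-a_iI)(I-a_iQ)^{-1}$ of $B(Q)$ is nonexpansive in $\|\cdot\|_\nu$. ∎

## 3 Approximation Analyses I: Upper Bounds

The results of this section are:

- a bound for mixed objectives: Proposition 3.1;
- a bound for a signed combination of traces: Proposition 3.2.

For $\chi<\chi^*$ we write
$$\bar F=\frac{\chi^*+\chi}{\chi^*-\chi}.$$
Both results follow from transferring Lemma 2.1 to the norm that the algorithms use.

**Lemma 3.1.** *If $\chi<\chi^*$, then in every problem of $\mathcal M(\chi)$,*
$$\tau^2\|v\|_\xi^2+\|Hv\|_\xi^2\le2\tau\bar F\,\langle v,Hv\rangle_\xi\qquad\text{for all }v.\tag{3.1}$$

*Proof.* Let $y=Hv/\tau$. Squaring the inequality of Lemma 2.1 gives $\tau(\|v\|_\nu^2+\|y\|_\nu^2)\le2\langle v,y\rangle_\nu$. This is equivalent to $\chi^*\|v-y\|_\nu^2\le\|v+y\|_\nu^2$. Since $\xi\le\nu\le\chi\xi$, it follows that
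$$\chi^*\|v-y\|_\xi^2\le\chi\|v+y\|_\xi^2 .$$
Expanding gives $\|v\|_\xi^2+\|y\|_\xi^2\le2\bar F\langle v,y\rangle_\xi$, which is (3.1). ∎

### 3.1 Mixed Objectives

**Proposition 3.1.** *Let $\mu$ be a mixture over $\Lambda$, and let $K_\mu=(\sum_ic_i^2/\mu_i)^{1/2}$.*

*(i) If $\chi<\chi^*$, then $\sigma(\mu,\chi)\ge\tau/(2\bar FK_\mu)$.*

*(ii) For any $\chi$ with $\sigma(\mu,\chi)>0$, we have $F(\mu,\chi)^2\le1+\chi/\sigma(\mu,\chi)^2$.*

*Proof.* (i) For $v\in\mathcal L$, (3.1) and the Cauchy–Schwarz inequality give
$$\frac{\tau}{2\bar F}\|v\|_\xi^2\le\sum_ic_i\langle v,\Pi H_{\lambda_i}v\rangle_\xi\le K_\mu\|v\|_\xi\,|v|_\mu .$$

(ii) Let $\theta$ minimize $J_\mu$, and put $\varepsilon=v_\pi-\Pi v_\pi$ and $u=\Phi\theta-\Pi v_\pi$. Then $u$ minimizes $|\varepsilon-u|_\mu$ over $\mathcal L$. The Pythagorean identity for this seminorm gives $|u|_\mu\le|\varepsilon|_\mu$.

The matrix $I-H_\lambda=(1-\lambda)(I-\lambda P\Gamma)^{-1}P\Gamma$ has $\nu$-norm at most $\gamma(1-\lambda)/(1-\gamma\lambda)\le1$. Since $\Pi\varepsilon=0$,
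$$\|\Pi H_\lambda\varepsilon\|_\xi\le\|(I-H_\lambda)\varepsilon\|_\nu\le\sqrt\chi\,\|\varepsilon\|_\xi .$$
Thus $\sigma(\mu,\chi)\|u\|_\xi\le\sqrt\chi\,\|\varepsilon\|_\xi$. The claim follows from $\|v_\pi-\Phi\theta\|_\xi^2=\|\varepsilon\|_\xi^2+\|u\|_\xi^2$. ∎

### 3.2 A Signed Combination of Traces

Instead of adding the squared errors, we can add the equations, with the coefficients (2.5):
$$\sum_ic_i\,(b_{\lambda_i}-A_{\lambda_i}\theta)=0.\tag{3.2}$$

**Proposition 3.2.** *Let $\chi<\chi^*$. In every problem of $\mathcal M(\chi)$, equation (3.2) has a solution, $\Phi\theta$ is unique, and (2.1) holds with $F=\bar F$.*

*Proof.* Equation (3.2) says that $\Pi H(v_\pi-\Phi\theta)=0$. By (3.1), $\Pi H$ is injective on $\mathcal L$, so it maps $\mathcal L$ bijectively onto itself. This gives existence and uniqueness.

Let $v=v_\pi-\Phi\theta$, and suppose $v\neq0$. Then $Hv\ne0$ by (3.1). The left side of (3.1) is at least $2\tau\|v\|_\xi\|Hv\|_\xi$, and $Hv$ is orthogonal to $\mathcal L$. Hence
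$$\|v\|_\xi\|Hv\|_\xi\le\bar F\langle v_\pi-\Pi v_\pi,Hv\rangle_\xi\le\bar F\|v_\pi-\Pi v_\pi\|_\xi\|Hv\|_\xi .\qquad∎$$

**Remark 3.1 (About implementation).** In the notation of [3], run the $m$ ordinary traces
$$e^{(i)}_n=\lambda_i\gamma_n\rho_{n-1}e^{(i)}_{n-1}+\phi(S_n),$$
and use $e_n=\sum_ic_ie_n^{(i)}$ in the TD update. By [3, Proposition 2.1], the stationary mean of that update is the left side of (3.2). This resembles the composite scheme of [3, Section 3.4], with signed constants replacing a partition of the states. For $\chi<\chi^*$, Lemma 3.1 shows that $\sum_ic_iA_{\lambda_i}$ is positive definite on the span of the feature vectors. The mean ODE is then stable even without a gradient correction.

## 4 Approximation Analyses II: Exact Threshold and Optimal Factor

This section shows that the threshold $\chi^*$ and the constant $\bar F$ cannot be improved. Its results are:

- the threshold for mixed objectives: Theorem 4.1;
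- the minimax factor: Theorem 4.2.

We first describe the chains, then construct features on them, and state the theorems at the end.

### 4.1 Two-Loop Chains

For $N\ge1$ and $\chi\ge1$, the *$(N,\chi)$-chain* has states $-N,\dots,N-1$ and $\Gamma=\gamma I$. The target policy moves from $t$ to $t-1$, and from $-N$ to $N-1$. The behavior policy differs only at state $0$. From there it moves to $-1$ with probability $1/\chi$, and to $N-1$ otherwise.

With $Z=N(1+\chi)$, its invariant distribution is $\xi_t=\chi/Z$ for $t\ge0$ and $\xi_t=1/Z$ for $t<0$. Since $P$ is a permutation matrix, Condition 2.1 holds with $\nu\equiv\chi/Z$. Any vector $v$ is the value function for the reward $(I-\gamma P)v$.

We calculate in the limit $N\to\infty$. Identify a real sequence $v\in\ell^2(\mathbb Z)$ with the function $\sum_tv_tz^t$ on the unit circle, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$. Let $v^+$, $v^-$ and $v^N$ be the parts of $v$ supported on $t\ge0$, on $t<0$, and on $-N\le t<N$, respectively. Define
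$$[u,v]_\chi=\langle\chi u^++u^-,\,v\rangle .$$
Vectors on the chain are regarded as sequences by padding them with zeros. For such vectors, $Z\langle u,v\rangle_\xi=[u,v]_\chi$.

**Lemma 4.1.** *Let $H_\lambda$ be computed on the $(N,\chi)$-chain; it does not depend on $\chi$. As $N\to\infty$, we have $v^N\to v$ and $H_\lambda v^N\to h_{\gamma\lambda}v$ in $\ell^2$. The convergence is uniform over $\lambda\in[0,1)$ and over $v$ in any compact subset of $\ell^2$.*

*Proof.* For each $k\ge0$, the operator $v\mapsto P^kv^N$ has norm at most 1. On a finitely supported $v$ it agrees with multiplication by $z^k$ once $N$ is large. It therefore converges to that multiplication pointwise, and hence uniformly on compact sets. Now sum the series (2.3), whose $k$-th coefficient is at most $\gamma^k$ in absolute value for $0\le a\le\gamma$. ∎

### 4.2 An Orthogonal Family of Features

In this subsection the zeros of $B$ may be any distinct points of $(-1,\gamma)$. Then $\kappa=B(\gamma)$ lies in $(0,1)$, and $\tau$ and $\chi^*$ are defined from it as in (2.4). Let
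$$g(z)=\frac{1-\kappa B(z)}{1-\gamma z},\qquad g_j=B^jg\quad(j\in\mathbb Z).$$
For $a\in[0,\gamma]$ we have
$$1-\kappa\le g(a)\le2/(1-\gamma^2).\tag{4.1}$$
The next lemma shows that this family respects the division of the states into two loops. It also shows that, up to a positive scalar, the matrix of $h_a$ in this family depends on $a$ only through $B(a)$. All zeros of $B$ can therefore be treated together.

**Lemma 4.2.** *(i) The sequence $g_j$ is supported on $t\ge0$ if $j\ge0$, and on $t<0$ if $j<0$.*

*(ii) For $a\in[0,\gamma]$, with the convention $0^0=1$,*
$$\langle g_i,h_ag_j\rangle=\begin{cases}0,&i<j,\\ g(a),&i=j,\\ g(a)\,(B(a)-\kappa)\,B(a)^{i-j-1},&i>j.\end{cases}$$
*In particular, the case $a=\gamma$ shows that the $g_j$ are orthogonal, with $\|g_j\|^2=g(\gamma)$.*

*Proof.* (i) For $j\ge0$, $g_j$ is analytic on the closed unit disc. For $j<0$,
$$g_j(1/z)=z\,B(z)^{|j|-1}\,\frac{B(z)-\kappa}{z-\gamma}.$$
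This function is analytic on the closed disc because $B(\gamma)=\kappa$, and it vanishes at $0$.

(ii) Let $k_a(z)=1/(1-az)$. By (i), $\langle g_n,k_a\rangle$ equals $B(a)^ng(a)$ for $n\ge0$, and equals $0$ for $n<0$. We have $h_ag_j=(B^j-\kappa B^{j+1})k_a$, and multiplication by $B$ is unitary on $\ell^2$. Therefore
$$\langle g_i,h_ag_j\rangle=\langle g_{i-j},k_a\rangle-\kappa\langle g_{i-j-1},k_a\rangle,$$
which gives the three cases. ∎

**Lemma 4.3.** *Let $\eta=(\chi^*)^{-1/2}$ and $v_*=\sum_{j\in\mathbb Z}\eta^{|j+1|}g_j$. Then $\|v_*^-\|^2=\chi^*\|v_*^+\|^2>0$. For $a\in[0,\gamma]$ and $x=B(a)$,*
$$[v_*,h_av_*]_{\chi^*}=\frac{1+\eta^2}{\eta(1-\eta^2)}\,g(a)\,x\,(1-\kappa^2+\Delta),\qquad\text{where }|\Delta|\le\frac{|x|}{1-|x|}.\tag{4.2}$$

*Proof.* By Lemma 4.2(i),
$$v_*^+=\sum_{j\ge0}\eta^{j+1}g_j,\qquad v_*^-=\sum_{j<0}\eta^{|j|-1}g_j .$$
Orthogonality gives the first claim. These formulas also give $\chi^*v_*^++v_*^-=\eta^{-1}\sum_i\eta^{|i|}g_i$.

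Let $q_k=\sum_j\eta^{|j|+|j+k|}$. Then $q_{-k}=q_k$, $0<q_k\le q_0$, and
$$q_0=\frac{1+\eta^2}{1-\eta^2},\qquad q_1=\frac{2\eta}{1-\eta^2}=\kappa q_0 .$$
Apply Lemma 4.2(ii) to the absolutely convergent double sum $\sum_{i,j}\eta^{|i|+|j+1|}\langle g_i,h_ag_j\rangle$. The pairs with $i-j=n$ have total weight $q_{n-1}$, so
$$\frac{\eta}{g(a)}[v_*,h_av_*]_{\chi^*}=q_1+(x-\kappa)\sum_{k\ge0}q_kx^k=\sum_{k\ge1}(q_{k-1}-\kappa q_k)x^k .$$
The coefficient of $x$ is $q_0(1-\kappa^2)$. Every other coefficient is at most $q_0$ in absolute value. ∎

### 4.3 Two Kinds of Hard Problems

**Proposition 4.1.** *If $\chi>\chi^*(\Lambda)$, there is a two-loop chain in $\mathcal M(\chi)$, with a single nonzero feature, such that $A_\lambda=0$ for every $\lambda\in\Lambda$.*

*Proof.* By (4.2), the feature $v_*$ has this property in the limit $N\to\infty$. To obtain it exactly on a finite chain, we perturb the zeros of $B$.

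For $\alpha$ in the box $\prod_i[a_i-\delta,a_i+\delta]$, let $B_\alpha,\kappa_\alpha,\chi^*_\alpha,v_\alpha$ be the objects $B,\kappa,\chi^*,v_*$ of Section 4.2 for the zeros $\alpha_1,\dots,\alpha_m$. Choose $\delta>0$ so small that the $m$ intervals are disjoint subsets of $(-1,\gamma)$ and, throughout the box,
$$\chi^*_\alpha\le\chi,\qquad\frac{|B_\alpha(a_i)|}{1-|B_\alpha(a_i)|}<1-\kappa_\alpha^2\quad(1\le i\le m).$$

By (4.2), $f_i(\alpha):=[v_\alpha,h_{a_i}v_\alpha]_{\chi_\alpha^*}$ has the sign of $B_\alpha(a_i)$. The factors of $B_\alpha(a_i)$ other than the $i$-th have constant nonzero sign on the box. Hence $f_i$ is strictly positive on one of the faces $\alpha_i=a_i\pm\delta$ and strictly negative on the other.

Let $f_i^N(\alpha)=[v_\alpha^N,H_{\lambda_i}v^N_\alpha]_{\chi^*_\alpha}$. This is a positive multiple of $A_{\lambda_i}$ for the feature $v_\alpha^N$ on the $(N,\chi_\alpha^*)$-chain. The map $\alpha\mapsto v_\alpha$ is continuous into $\ell^2$, since its defining series converges uniformly on the box. So $f_i^N$ is continuous, and by Lemma 4.1 it converges uniformly to $f_i$.

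For large $N$, the sign conditions on the faces therefore hold for every $f_i^N$, and $v_\alpha^N\ne0$ on the whole box. The Poincaré–Miranda theorem [24] states that $m$ continuous functions on an $m$-dimensional box have a common zero if the $i$-th has opposite signs on the $i$-th pair of faces. Such a zero gives the required problem. ∎

**Proposition 4.2.** *If $1\le\chi<\chi^*(\Lambda)$, then $F^*(\Lambda,\chi)\ge\bar F$.*

*Proof.* Let $v=v_*/\|v_*^-\|$ and $\psi=(\chi^*/\chi)v^++v^-$. Then $[\psi,y]_\chi=[v,y]_{\chi^*}$ for all $y$. Since $B(a_i)=0$, Lemma 4.3 gives $[\psi,h_{a_i}v]_\chi=0$ for all $i$. It also gives
$$[\psi,v]_\chi=2,\qquad[\psi,\psi]_\chi=1+\chi^*/\chi,\qquad[v,v]_\chi=1+\chi/\chi^*.\tag{4.3}$$
The vectors $h_{a_i}v$ are linearly independent. Indeed, a nontrivial combination of the $h_{a_i}$ is a nonzero rational function, so its product with $v\neq0$ is nonzero.

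On the $(N,\chi)$-chain, let $\phi_N$ be the $\xi$-orthogonal projection of $\psi^N$ onto the orthogonal complement of the vectors $H_{\lambda_i}v^N$. With respect to $[\cdot,\cdot]_\chi$, Lemma 4.1 shows that the Gram matrix of these vectors has a nonsingular limit, and that their inner products with $\psi^N$ tend to $0$. Hence $\phi_N\to\psi$ in $\ell^2$.

Consider the two problems with the single feature $\phi_N$ and value functions $v_\pi=\pm v^N$. They have the same $C$ and $A_\lambda$, and in both $b_\lambda=0$ for all $\lambda\in\Lambda$. A $\Lambda$-estimator returns the same $\theta$ for both. By the triangle inequality, its error is at least $\|v^N\|_\xi$ in one of them. In both problems, (4.3) gives
$$\frac{\|v_\pi-\Pi v_\pi\|_\xi^2}{\|v^N\|_\xi^2}\ \longrightarrow\ 1-\frac{[\psi,v]_\chi^2}{[\psi,\psi]_\chi[v,v]_\chi}=1-\frac{4\chi\chi^*}{(\chi+\chi^*)^2}=\frac1{\bar F^2}.$$
Letting $N\to\infty$ proves the claim. ∎

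### 4.4 Main Results

**Theorem 4.1.** *Let $\mu$ be any mixture over $\Lambda$. The following are equivalent:*

*(i) $\chi<\chi^*(\Lambda)$;*

*(ii) $\sigma(\mu,\chi)>0$;*

*(iii) $F(\mu,\chi)<\infty$.*

*When they hold,*
$$\bar F\le F(\mu,\chi)\le\big(1+4\chi K_\mu^2\bar F^2/\tau^2\big)^{1/2}.$$
*If $\chi>\chi^*(\Lambda)$, there is a problem in $\mathcal M(\chi)$ with $0\ne v_\pi\in\mathcal L$ on which $J_\mu$ is identically zero.*

**Theorem 4.2.** *For every nonempty finite $\Lambda\subset[0,1)$,*
$$F^*(\Lambda,\chi)=\begin{cases}\dfrac{\chi^*(\Lambda)+\chi}{\chi^*(\Lambda)-\chi},&1\le\chi<\chi^*(\Lambda),\\[2mm]\infty,&\chi\ge\chi^*(\Lambda).\end{cases}$$
*The solution of (3.2) attains this value for all $\chi<\chi^*(\Lambda)$ simultaneously.*

*Proof of Theorems 4.1 and 4.2.* Propositions 3.2 and 4.2 give Theorem 4.2 for $\chi<\chi^*$. The classes $\mathcal M(\chi)$ increase with $\chi$, and $\bar F\to\infty$ as $\chi\uparrow\chi^*$. Hence $F^*=\infty$ for $\chi\ge\chi^*$.

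In Theorem 4.1, Proposition 3.1 gives (i)⇒(ii)⇒(iii) and the upper bound. Theorem 4.2 and (2.2) give (iii)⇒(i) and the lower bound. For the last statement, use the problem of Proposition 4.1 and take $v_\pi$ equal to its feature. Then $A_\lambda=b_\lambda=0$ for all $\lambda\in\Lambda$. ∎

**Remark 4.1 (Mixing does more than tuning).** Let $m\ge2$ and $\max_i\chi^*(\{\lambda_i\})<\chi<\chi^*(\Lambda)$. Apply Proposition 4.1 to each singleton $\{\lambda_i\}$, and take the disjoint union of the resulting problems, with one feature for each. Let $\xi$ be the average of their distributions, and let every row of $P^o$ equal $\xi^\top$. This problem lies in $\mathcal M(\chi)$. Each $J_{\lambda_i}$ is constant in the $i$-th coordinate of $\theta$, so no single choice of $\lambda\in\Lambda$ determines the solution. Yet every mixture over $\Lambda$ is strongly convex.

**Remark 4.2 (About a single $\lambda$).** For $m=1$, (3.2) is the ordinary TD($\lambda$) equation, so Theorem 4.2 gives its exact worst-case factor. At $\chi=1$ this is $(1-\kappa^2)^{-1/2}$ with $\kappa=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. The usual contraction bound (see [7, 9]) has $\gamma(1-\lambda)/(1-\gamma\lambda)$ in place of $\kappa$, and is strictly larger when $\lambda>0$.

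## 5 Approximation Analyses III: $\lambda$-Parameters Bounded Away from 1

Fix $\bar\lambda\in(0,1)$, and allow only mixtures over subsets of $[0,\bar\lambda]$. Since $\kappa\le\gamma^m$, Theorem 4.1 shows that such mixtures can handle any mismatch. We now determine how well they can do so. The results of this section are:

- a good placement of the $\lambda$-parameters: Lemma 5.1;
- the optimal orders of $\sigma$ and $F$: Theorem 5.1.

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma$ and $\bar\lambda$.

Let $\bar a=\gamma\bar\lambda$ and $E=[0,\bar a]$. Consider the harmonic function on the unit disc minus $E$, with boundary values 1 on $E$ and 0 on the circle. Let $\omega\in(0,1)$ be its value at the point $\gamma$, and put
$$p=\frac{1-\omega}{2\omega}.$$

### 5.1 Choice of the $\lambda$-Parameters

We need a standard conformal map [25]. For a unique $R>1$, the half-annulus $\{1<|w|<R,\ \operatorname{Im}w>0\}$ maps conformally onto the upper half-disc, with $-R,-1,1,R$ going to $-1,0,\bar a,1$. Schwarz reflection extends the map to a function $\Psi$, analytic near $\mathcal A=\{1/R\le|w|\le R\}$, with these properties:

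- $\Psi(1/w)=\Psi(w)$, and $|\Psi|=1$ on the boundary of $\mathcal A$;
- $\Psi$ maps $\{1<|w|<R\}$ conformally onto the disc minus $E$;
- $\Psi$ maps the open upper unit semicircle bijectively onto $(0,\bar a)$, with nonzero derivative.

Let $R_0\in(1,R)$ satisfy $\Psi(R_0)=\gamma$. In the variable $w$, the harmonic function above is $\log(R/|w|)/\log R$. Hence
$$\omega=\frac{\log(R/R_0)}{\log R},\qquad R_0=(R/R_0)^{2p},\qquad R=(R/R_0)^{2p+1}.\tag{5.1}$$

Let $w_1,\dots,w_m$ be the solutions of $w^{2m}=-1$ in the upper half-plane. Put $a_j=\Psi(w_j)$ and $\Lambda_m=\{a_1/\gamma,\dots,a_m/\gamma\}\subset(0,\bar\lambda)$. Let $B_m$, $\kappa_m$ and $c_j$ be the corresponding objects of Section 2.2, and let $\epsilon_m=\max_E|B_m|$.

**Lemma 5.1.** *We have $\kappa_m\asymp(R_0/R)^m$, $\epsilon_m\asymp R^{-m}$, and $|c_j|\lesssim R_0^m/m$.*

*Proof.* The zeros of $B_m\circ\Psi$ in $\mathcal A$ are the $2m$ points $w_j^{\pm1}$, and they are simple. Thus
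$$G(w)=\frac{B_m(\Psi(w))}{w^m+w^{-m}}$$
is analytic and has no zeros in $\mathcal A$. On the boundary, the numerator has modulus 1, and the denominator has modulus between $R^m-R^{-m}$ and $R^m+R^{-m}$. The maximum principle, applied to $G$ and $1/G$, gives $|G|\asymp R^{-m}$ on $\mathcal A$.

Evaluating at $w=R_0$ and on the unit circle gives the first two claims. Differentiating at $w_j$ gives
$$|B_m'(a_j)|\,|\Psi'(w_j)|=2m|G(w_j)|,$$
so $|B_m'(a_j)|\gtrsim mR^{-m}$. The third claim follows from (2.5) and $\gamma-a_j\ge\gamma-\bar a$. ∎

### 5.2 Optimal Rates

**Theorem 5.1.** *Let $\mu$ range over all mixtures over finite subsets of $[0,\bar\lambda]$. As $\chi\to\infty$,*
$$\sup_\mu\sigma(\mu,\chi)\asymp\chi^{-p},\qquad\inf_\mu F(\mu,\chi)\asymp\chi^{p+1/2}=\chi^{1/(2\omega)}.$$
*Both orders are attained by equal weights on $\Lambda_m$, for some $m=O(\log\chi)$.*

*Proof.* **Attainment.** Let $m$ be the least integer with $\kappa_m^2\le1/(2\chi)$. By Lemma 5.1, $(R/R_0)^m\asymp\sqrt\chi$. Hence $m=O(\log\chi)$, and (5.1) gives
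$$R_0^m\asymp\chi^p,\qquad R^m\asymp\chi^{p+1/2}.\tag{5.2}$$
We have $\chi^*(\Lambda_m)=(1+\tau)^2/\kappa_m^2\ge2\chi$, so $\bar F\le3$. Also $\tau\ge1/\sqrt2$. For equal weights, Lemma 5.1 gives $K_\mu^2=m\sum_jc_j^2\lesssim R_0^{2m}$. Proposition 3.1 now yields $\sigma(\mu,\chi)\gtrsim\chi^{-p}$ and $F(\mu,\chi)\lesssim\chi^{p+1/2}$.

**Optimality.** We construct one problem that is hard for all the mixtures at once. Let $\chi$ be large, and now let $m$ be the largest integer with $4/\kappa_m^2\le\chi$. Then (5.2) holds again. Drop the subscript $m$, and set
$$\beta=\frac2{\kappa+4\epsilon},\qquad\chi'=\frac{2\beta}\kappa .$$
Since $\epsilon\lesssim\kappa$, we have $\beta\asymp\sqrt\chi$. Also $1\le\chi'\le4/\kappa^2\le\chi$.

Using the family of Section 4.2 for $B=B_m$, define
$$\phi=g_{-1}+\tfrac\kappa2g_0,\qquad y=-z^{-1}.$$
Then $\chi'\phi^++\phi^-=g_{-1}+\beta g_0$. For $a\in E$, Lemma 4.2 and the identity $1-\beta\kappa/2=2\beta\epsilon$ give
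$$[\phi,h_a\phi]_{\chi'}=g(a)\Big(1+\beta(B(a)-\kappa)+\tfrac{\beta\kappa}2\Big)=\beta g(a)\,(2\epsilon+B(a)).\tag{5.3}$$
This lies between $\beta\epsilon g(a)$ and $3\beta\epsilon g(a)$.

By (2.3), $h_ay=-z^{-1}+(\gamma-a)k_a$, where $k_a=1/(1-az)$. Hence
$$[\phi,h_ay]_{\chi'}=\beta(\gamma-a)g(a)-\langle g_{-1},z^{-1}\rangle.\tag{5.4}$$
Since $\kappa\le\gamma$, (4.1) gives $g(a)\asymp1$, and
$$1\le\|g_{-1}\|^2=\frac{1-\kappa^2}{1-\gamma^2}\le\frac1{1-\gamma^2}.$$
So for large $\chi$, uniformly on $E$, (5.3) is $\asymp\beta\epsilon$ and (5.4) is $\asymp\beta$. Moreover $[\phi,\phi]_{\chi'}\ge1=[y,y]_{\chi'}$.

Take the $(N,\chi')$-chain with the single feature $\phi^N$ and value function $v_\pi=y^N$. By Lemma 4.1, for $N$ large enough, we have for all $\lambda\in[0,\bar\lambda]$
$$0<A_\lambda/C\lesssim\beta\epsilon\asymp\chi^{-p},\qquad b_\lambda/A_\lambda\gtrsim1/\epsilon\asymp\chi^{p+1/2},\tag{5.5}$$
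and also $\|\phi^N\|_\xi\ge\frac12\|v_\pi\|_\xi$.

For any mixture in the theorem, the first bound in (5.5) gives
$$\sigma(\mu,\chi)\le\frac{|\phi^N|_\mu}{\|\phi^N\|_\xi}=\Big(\sum_i\mu_i(A_{\lambda_i}/C)^2\Big)^{1/2}\lesssim\chi^{-p}.$$
The minimizer of $J_\mu(\theta)=\sum_i\mu_i(b_{\lambda_i}-A_{\lambda_i}\theta)^2/(2C)$ is a convex combination of the numbers $b_{\lambda_i}/A_{\lambda_i}$. So it satisfies $\theta\gtrsim\chi^{p+1/2}$. Its error is at least $(\theta/2-1)\|v_\pi\|_\xi$, whereas $\|v_\pi-\Pi v_\pi\|_\xi\le\|v_\pi\|_\xi$. Thus $F(\mu,\chi)\gtrsim\chi^{p+1/2}$. ∎

**Remark 5.1 (Adding errors versus adding traces).** With the set $\Lambda_m$ from the first half of the proof, the signed equation (3.2) has factor at most 3, while every mixture has factor $\gtrsim\chi^{1/(2\omega)}$. The signed equation pays through its coefficients, which satisfy $\sum_j|c_j|\lesssim\chi^p$ and can amplify sampling errors.

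That order cannot be reduced. By (3.1), these coefficients guarantee $\sum_jc_jA_{\lambda_j}\ge C/9$ on all single-feature problems in $\mathcal M(\chi)$. By (5.5), any coefficients on points of $[0,\bar\lambda]$ with this guarantee have absolute sum $\gtrsim\chi^p$.

## 6 Discussion

Adding projected Bellman errors enlarges the class of off-policy problems on which gradient-based TD learning is accurate. The gain is described exactly by the value at $\gamma$ of the Blaschke product with zeros $\gamma\lambda$, $\lambda\in\Lambda$. No other use of the same mean updates tolerates a larger mismatch, although the signed trace can have a much smaller error below the threshold.

Our results concern the solutions that the algorithms approach with unlimited data, and we have not analyzed finite-sample error. The lower bounds apply to $\Lambda$-estimators. They do not restrict methods that use further information, such as a learned model.

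The hard problems have two policies that differ at only one state. Their one importance sampling ratio above 1 occurs at most once in $2N$ steps, so their traces are bounded for every $\lambda$ once $\gamma^{2N}\chi<1$. That ratio is of order $\chi$, however. We do not know the sharp threshold or exponent under a separate, smaller bound on the ratios.

Mixtures of state-dependent or history-dependent $\lambda$ also remain open. Their Bellman operators are no longer functions of one matrix, so Lemma 2.1 does not apply to them.
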